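\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Generalization for\\ Decentralized Learning with Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized gradient descent (DGD) trains a model on data spread over a network of agents. Taheri and Thrampoulidis bounded its test loss on separable data, for convex, smooth and self-bounded losses. Their proof follows the training loss, the consensus error and the stability of DGD through coupled recursions. We give a short, self-contained proof that estimates none of these three quantities. We write the mixing matrix as a convex combination of the identity, exact averaging, and a matrix of norm at most one. One use of Jensen's inequality then shows that the agents stay close to centralized gradient descent, and the centralized argument finishes the proof. No assumption is added, the constants are explicit, and the bound extends to the last iterate. The same decomposition also gives the centralized rate $\tilde O(1/T+1/n)$ for decentralized logistic regression with a constant step-size.
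\end{abstract}

\section{INTRODUCTION}
\subsection{Motivation}
Let $x_1,\dots,x_n$ be independent samples from a distribution $\mathcal D$, and let $f_x:\R^d\to[0,\infty)$ be the loss at the sample $x$. Write $f_i:=f_{x_i}$. A learner seeks a small test loss $F(w):=\E_{x\sim\mathcal D}[f_x(w)]$ by minimizing the training loss $\hat F$. In decentralized learning, a fixed partition $\mathcal S_1,\dots,\mathcal S_N$ of the indices gives $n/N$ samples to each of $N$ agents, so that
\[
\hat F:=\frac1n\sum_{i=1}^n f_i=\frac1N\sum_{\ell=1}^N\hat F_\ell,
\qquad \hat F_\ell:=\frac Nn\sum_{i\in\mathcal S_\ell}f_i .
\]
Given a mixing matrix $A$ and a step-size $\eta>0$, DGD \cite{NO09} is the iteration
\begin{equation}\label{eq:dgd}
w_\ell^{(t+1)}=\sum_{k=1}^N A_{\ell k}w_k^{(t)}-\eta\nabla\hat F_\ell(w_\ell^{(t)}),\qquad w_\ell^{(1)}=0 .
\end{equation}
Let $\bar w^{(t)}:=\frac1N\sum_\ell w_\ell^{(t)}$. The main generalization theorem of Taheri and Thrampoulidis \cite[Theorem 3]{TT23} concerns convex $L$-smooth losses that are self-bounded with parameters $(c,\alpha)$ and realizable with radius $\rho=\rho(\eps)$. These notions are recalled in Section \ref{sec:main}. For $\eta$ of order $1/\sqrt T$ and $\eps\le\rho^2/(\eta T)$, the theorem states that
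\begin{equation}\label{eq:source}
\frac1T\sum_{t=1}^T\E\big[F(\bar w^{(t)})\big]
=O\Big(\frac{\rho^2}{\sqrt T}+\frac{L^2c^2\rho^{4\alpha}}{n^{3-2\alpha}}\,T^{1-\alpha}+\frac{L^4\rho^2}{\sqrt T}\Big).
\end{equation}

The original proof \cite[Appendices A and B]{TT23} treats $\bar w^{(t)}$ as inexact gradient descent, with an error governed by the disagreement between agents. It derives and sums a recursion that bounds this consensus error by the training loss. A second recursion bounds the training loss by the consensus error, and the two are solved together. The argument is repeated for the runs with one sample left out. The results are then inserted into a stability bound that carries the consensus errors of both runs.

Our goal is to show that these steps can be skipped. We compare the agents directly with centralized gradient descent (GD) on the pooled data,
\begin{equation}\label{eq:gd}
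v^{(t+1)}=v^{(t)}-\eta\nabla\hat F(v^{(t)}),\qquad v^{(1)}=0 .
\end{equation}
If every agent holds $v^{(t)}$, then \eqref{eq:dgd} is satisfied up to residuals that sum to zero over the network. Residuals of this kind accumulate only through their squares. They are also evaluated along the GD path, so bounding them requires no knowledge of DGD.

\paragraph{Contributions.}
Lemma \ref{lem:key} bounds the distance between DGD and GD by a one-step argument, and it is the only place where the network enters our proof of \eqref{eq:source}. In Section \ref{sec:convex} we combine it with the centralized analysis, which we reproduce in full. This gives \eqref{eq:source} with explicit constants, for the last iterate as well as the time average. The complete proof is in Appendices \ref{app:key} and \ref{app:convex}; its only external input is the textbook co-coercivity of the gradient. Section \ref{sec:const} is a supplement that is not needed for \eqref{eq:source}. It removes the term $\eta^2$ from the refined logistic regression bound of \cite[Remark 5]{TT23}. We do not revisit the results of \cite{TT23} on non-smooth losses, the PL condition or normalized algorithms.

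\subsection{Further related works}
\paragraph{Centralized learning.}
The stability analysis of gradient methods through nonexpansive updates is due to Hardt, Recht and Singer \cite{HRS16}, and Lei and Ying \cite{LY20} tied it to the training loss. Schliserman and Koren \cite{SK22} formulated the realizability and self-boundedness conditions used here and proved the centralized bound. Lemma \ref{lem:gd} and its proof are theirs, up to constants and presentation.

\paragraph{Stability of decentralized learning.}
Bounds for Lipschitz losses appear in \cite{RR20,SLW21,LB24,W26}. The closest to our argument is that of Le Bars et al.\ \cite{LB24}, who avoid the consensus error by reading $A_{\ell\ell}w_\ell-\eta\nabla\hat F_\ell(w_\ell)$ as a multiple of a gradient step. This requires $\eta\le2\min_\ell A_{\ell\ell}/L$, whereas \eqref{eq:source} allows a zero diagonal. It also controls only the generalization gap, so the training loss of DGD needs its own analysis. We borrow their idea of pairing the gradient with a multiple of the identity, but take that multiple from the spectral gap. Zeng and Lei \cite{ZL25} remove the Lipschitz assumption for decentralized SGD and obtain fast rates under low noise, using co-coercivity and a bound on a neighboring-consensus error. Our supplementary Theorem \ref{thm:const} is in the spirit of these two works. We know of no earlier proof of \eqref{eq:source} other than the original one.

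\paragraph{Other analyses of DGD.}
Richards and Rebeschini \cite{RR19} compared a distributed method with single-machine GD for the square loss, by expanding the iterates into products of linear operators. The idea of the comparison is therefore not new. What we add is a one-step proof valid for all smooth convex losses, through a convex combination of the kind used for averaged operators \cite{BC17}. Theorem \ref{thm:const} also uses the interpretation of DGD as GD on a penalized objective \cite{YLY16}, and an inequality for the agents' mean squared distance to a reference point similar to one in \cite{Li26}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $J:=\frac1N\one\one^\top$ performs exact averaging. The symbol $\tilde O$ hides logarithmic factors.

\section{MAIN RESULTS}\label{sec:main}
We work under the assumptions of \cite[Theorem 3]{TT23}. The first three suffice for the comparison with GD.

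\begin{ass}[Mixing matrix]\label{ass:mix}
$A$ is symmetric and doubly stochastic, and $\sigma:=\|A-J\|=\max\{|\lambda_2(A)|,|\lambda_N(A)|\}<1$.
\end{ass}
\begin{ass}[Convexity]\label{ass:cvx}
Every $f_x$ is nonnegative, differentiable and convex.
\end{ass}
\begin{ass}[Smoothness]\label{ass:smooth}
For all $x,w,v$, we have $f_x(w)\le f_x(v)+\langle\nabla f_x(v),w-v\rangle+\frac L2\|w-v\|^2$.
\end{ass}

\begin{lemma}[Key lemma]\label{lem:key}
Let Assumptions \ref{ass:mix}--\ref{ass:smooth} hold and let $\eta\le\frac{2(1-\sigma)}{3L}$. For every training set and every $t\ge1$, the iterates \eqref{eq:dgd} and \eqref{eq:gd} satisfy
\[
\frac1N\sum_{\ell=1}^N\big\|w_\ell^{(t)}-v^{(t)}\big\|^2\le\frac{6L\eta^2}{1-\sigma}\sum_{s<t}\hat F(v^{(s)}).
\]
\end{lemma}

The proof is in Appendix \ref{app:key}. Since the right-hand side involves only GD, the rest of the argument is centralized.

\subsection{Test loss with general convex losses}\label{sec:convex}
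The two remaining assumptions describe the tail of the loss and the separability of the data.

\begin{ass}[Self-boundedness]\label{ass:self}
There are $c>0$ and $\alpha\in[\frac12,1]$ such that $\|\nabla f_x(w)\|\le c\,f_x(w)^\alpha$ for all $x,w$.
\end{ass}
\begin{ass}[Realizability]\label{ass:real}
For every $\eps>0$ there is $u\in\R^d$ with $\|u\|\le\rho(\eps)$ and $f_x(u)\le\eps$ for all $x$.
\end{ass}

Fix any $T\ge1$ and $\eps>0$, write $\rho=\rho(\eps)$, and set
\[
R:=\rho^2+2\eta T\eps,\qquad \Gamma:=\frac{c^2R^{2\alpha}(\eta T)^{2-2\alpha}}{n^{3-2\alpha}} .
\]
The first quantity controls the cumulative training loss of GD, and the second its stability.

\begin{lemma}[Bounds for centralized GD \cite{SK22}]\label{lem:gd}
Let Assumptions \ref{ass:cvx}--\ref{ass:real} hold and let $\eta\le\frac1{2L}$. Then $\hat F(v^{(t)})$ is non-increasing in $t$, and
\[
\eta\sum_{t=1}^T\hat F(v^{(t)})\le R,\qquad
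\E\big[F(v^{(t)})\big]\le4\,\E\big[\hat F(v^{(t)})\big]+3L\Gamma\quad(t\le T).
\]
\end{lemma}

We state the main result for the agents' mean test loss $\mathcal E_t:=\frac1N\sum_\ell\E[F(w_\ell^{(t)})]$. By convexity, $\E[F(\bar w^{(t)})]\le\mathcal E_t$.

\begin{theorem}[Test loss of DGD]\label{thm:main}
Let Assumptions \ref{ass:mix}--\ref{ass:real} hold and let $\eta\le\frac{1-\sigma}{2L}$. Then
\begin{equation}\label{eq:main}
\max\Big\{\mathcal E_T,\ \frac1T\sum_{t=1}^T\mathcal E_t\Big\}\le\frac{8R}{\eta T}+6L\Gamma+\frac{6L^2\eta R}{1-\sigma}.
\end{equation}
In particular, if $\eta=\frac{\kappa}{L\sqrt T}$ with $0<\kappa\le\frac{1-\sigma}2$, and $\eps\le\frac{\rho^2}{\eta T}$, then
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\E\big[F(\bar w^{(t)})\big]\le
\frac{24L\rho^2}{\kappa\sqrt T}+\frac{54L^{2\alpha-1}c^2\rho^{4\alpha}}{n^{3-2\alpha}}\,T^{1-\alpha}+\frac{9L\rho^2}{\sqrt T}.
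\end{equation}
\end{theorem}

Lemma \ref{lem:gd} and Theorem \ref{thm:main} are proved in Appendix \ref{app:convex}.

\begin{remark}[Recovering the original statement]\label{rem:compare}
The step-size condition of \cite[Theorem 3]{TT23} includes $\kappa<1-\alpha_1$, where $\alpha_1=(3+\sigma^2)/4$. This forces $\sigma<1$ and $\kappa<(1-\sigma)/2$, so \eqref{eq:rate} covers every matrix and step-size allowed there. For $L\ge1$, \eqref{eq:rate} gives \eqref{eq:source} with a constant depending only on $\kappa$. For $L<1$ the constant also depends on $L$. Both dependences are necessarily implicit in \eqref{eq:source}, which is false without them (Appendix \ref{app:aux}).
\end{remark}

\begin{remark}[Transfer of centralized bounds]
The proof shows that $\frac1N\sum_\ell F(w_\ell^{(T)})\le2F(v^{(T)})+6L^2\eta R/(1-\sigma)$ for every training set. Hence any other test loss bound for GD, including a high-probability one, passes to DGD at the same cost.
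\end{remark}

\subsection{Improved rates with a constant step-size}\label{sec:const}
The last term of \eqref{eq:main} is small only when $\eta$ is small. It can be avoided by applying the decomposition behind Lemma \ref{lem:key} to two runs of DGD. The proof, which is slightly longer, is in Appendix \ref{app:const}.

\begin{theorem}[Test loss with a constant step-size]\label{thm:const}
Let Assumptions \ref{ass:mix}--\ref{ass:real} hold and let $\eta\le\frac{1-\sigma}{6L}$. Then
\[
\E\big[F(\bar w^{(T)})\big]\le\frac{24R}{(1-\sigma)\eta T}+6L\Gamma+\frac{6LNR}{n^2}.
\]
\end{theorem}

\begin{remark}[Logistic regression]
Let $f_x(w)=\log(1+e^{-\langle w,x\rangle})$, where $\|x\|\le1$ and the data have margin $\gamma>0$. We may take $L=c=\alpha=1$ and $\rho(\eps)=\gamma^{-1}\log(1+1/\eps)$. Choose $\eps=1/T$ and recall that $N\le n$. For fixed $\gamma$ and $\sigma$, Theorem \ref{thm:const} gives $\tilde O(\frac1{\eta T}+\frac1n)$, which is the centralized rate of \cite{SK22}. The corresponding bound in \cite[Remark 5]{TT23} is $\tilde O(\frac1{\eta T}+\frac1n+\eta^2)$, and it uses two further assumptions on the loss.
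\end{remark}

\section{CONCLUSIONS}
The test loss bound for DGD on separable data follows from the centralized argument and one deterministic comparison. The comparison uses only that gradient steps are nonexpansive and that the local gradients average to the global one. It would be interesting to find an equally short comparison for losses without a global smoothness constant, such as the exponential loss.

\appendix
\section*{APPENDIX}
Appendices \ref{app:key} and \ref{app:convex} contain the whole proof of Theorem \ref{thm:main}. Appendix \ref{app:const} proves Theorem \ref{thm:const}, and Appendix \ref{app:aux} gives the examples for Remark \ref{rem:compare}.

\subsection*{Standard facts}
A nonnegative, convex, $L$-smooth function $g$ on a Euclidean space satisfies:
\begin{itemize}
\item[(a)] $\|\nabla g(w)\|^2\le2Lg(w)$;
\item[(b)] $g(w)\le2g(v)+L\|w-v\|^2$;
\item[(c)] the map $w\mapsto w-s\nabla g(w)$ is $1$-Lipschitz for $0\le s\le2/L$.
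\end{itemize}
For (a), note that $0\le g(w-\nabla g(w)/L)\le g(w)-\|\nabla g(w)\|^2/(2L)$. For (b), bound the inner product in the smoothness inequality by $\frac1{2L}\|\nabla g(v)\|^2+\frac L2\|w-v\|^2$ and use (a). For (c), expand the square and use co-coercivity, $\langle\nabla g(w)-\nabla g(v),w-v\rangle\ge\frac1L\|\nabla g(w)-\nabla g(v)\|^2$ \cite[Theorem 2.1.5]{N04}. Taking the expectation over $x$ shows that (b) also holds for $F$.

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
Let $\theta:=(1-\sigma)/3$. The symmetric matrix $A-\theta I-\theta J$ has eigenvalue $1-2\theta$ on $\one$. On $\one^\perp$, its eigenvalues have modulus at most $\sigma+\theta=1-2\theta$. Hence
\begin{equation}\label{eq:split}
A=\theta I+\theta J+(1-2\theta)B,\qquad\|B\|\le1 .
\end{equation}
Fix $t$, and let $D=D^{(t)}$, $\Delta$ and $P$ be the $N\times d$ matrices whose $\ell$th rows are, respectively,
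\[
w_\ell^{(t)}-v^{(t)},\qquad
\nabla\hat F_\ell(w_\ell^{(t)})-\nabla\hat F_\ell(v^{(t)}),\qquad
\nabla\hat F_\ell(v^{(t)})-\nabla\hat F(v^{(t)}).
\]
Subtracting \eqref{eq:gd} from \eqref{eq:dgd}, and using $A\one=\one$ and \eqref{eq:split}, we get
\[
D^{(t+1)}=AD-\eta\Delta-\eta P
=\theta\Big(D-\frac\eta\theta\Delta\Big)+\theta\Big(JD-\frac\eta\theta P\Big)+(1-2\theta)BD .
\]
Since $\eta/\theta\le2/L$, fact (c) applied to each row gives $\|D-\frac\eta\theta\Delta\|_F\le\|D\|_F$. Since $JP=0$, the matrices $JD$ and $P$ are orthogonal. Both $JD$ and $BD$ have norm at most $\|D\|_F$. Convexity of the squared norm therefore gives
\begin{equation}\label{eq:step}
\|AD-\eta\Delta-\eta P\|_F^2\le\|D\|_F^2+\frac{\eta^2}\theta\|P\|_F^2 .
\end{equation}
Centering does not increase a sum of squares, so $\|P\|_F^2\le\sum_\ell\|\nabla\hat F_\ell(v^{(t)})\|^2\le2LN\hat F(v^{(t)})$ by (a). Summing \eqref{eq:step} over the iterations, from $D^{(1)}=0$, proves the lemma.\qed

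\section{Proofs for Section \ref{sec:convex}}\label{app:convex}
\subsection{Proof of Lemma \ref{lem:gd}}
\emph{Training loss.} By smoothness, a step of size $\eta\le2/L$ does not increase $\hat F$. Let $u$ be as in Assumption \ref{ass:real}. By convexity and (a),
\[
\|v^{(t+1)}-u\|^2-\|v^{(t)}-u\|^2\le-2\eta\big(\hat F(v^{(t)})-\eps\big)+2L\eta^2\hat F(v^{(t)})\le-\eta\hat F(v^{(t)})+2\eta\eps .
\]
Summing over $t\le T$ gives $\eta\sum_{t\le T}\hat F(v^{(t)})\le R$.

\emph{Stability.} Let $v_{\neg i}^{(t)}$ be the iterates of GD on $\hat F-f_i/n$, started at $0$. The update of $v^{(s)}$ is a gradient step on this same convex $L$-smooth function, plus the vector $-\frac\eta n\nabla f_i(v^{(s)})$. By (c) and Assumption \ref{ass:self}, for $t\le T$,
\[
\|v^{(t)}-v_{\neg i}^{(t)}\|\le\frac{c\eta}n\sum_{s\le T}a_{is}^\alpha,\qquad a_{is}:=f_i(v^{(s)}).
\]
The numbers $a_{is}$ are nonnegative and their total is at most $nR/\eta$. Using the concavity of $a\mapsto a^\alpha$ and then $2\alpha\ge1$,
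\begin{equation}\label{eq:holder}
\frac1n\sum_{i=1}^n\Big(\frac{c\eta}n\sum_{s\le T}a_{is}^\alpha\Big)^2
\le\frac{c^2\eta^2T^{2-2\alpha}}{n^3}\sum_{i=1}^n\Big(\sum_{s\le T}a_{is}\Big)^{2\alpha}
\le\frac{c^2\eta^2T^{2-2\alpha}}{n^3}\Big(\frac{nR}\eta\Big)^{2\alpha}=\Gamma .
\end{equation}

\emph{Test loss.} Put $z=v^{(t)}$ and $z_i=v_{\neg i}^{(t)}$. By (b),
\[
F(z)\le2F(z_i)+L\|z-z_i\|^2,\qquad f_i(z_i)\le2f_i(z)+L\|z-z_i\|^2 .
\]
Since $z_i$ is independent of $x_i$, we have $\E[F(z_i)]=\E[f_i(z_i)]$. Chaining the two inequalities and averaging over $i$ gives
\begin{equation}\label{eq:loo}
\E[F(z)]\le4\,\E[\hat F(z)]+\frac{3L}n\sum_{i=1}^n\E\|z-z_i\|^2 .
\end{equation}
By \eqref{eq:holder}, the last term is at most $3L\Gamma$.\qed

\subsection{Proof of Theorem \ref{thm:main}}
The step-size is admissible in both lemmas. For $t\le T$, fact (b), Lemma \ref{lem:key} and the training bound of Lemma \ref{lem:gd} give
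\[
\frac1N\sum_{\ell=1}^NF(w_\ell^{(t)})\le2F(v^{(t)})+\frac LN\sum_{\ell=1}^N\|w_\ell^{(t)}-v^{(t)}\|^2\le2F(v^{(t)})+\frac{6L^2\eta R}{1-\sigma}.
\]
Taking expectations and using the test bound of Lemma \ref{lem:gd},
\[
\mathcal E_t\le8\,\E\big[\hat F(v^{(t)})\big]+6L\Gamma+\frac{6L^2\eta R}{1-\sigma}.
\]
Since $\hat F(v^{(T)})\le\frac1T\sum_{t\le T}\hat F(v^{(t)})\le R/(\eta T)$, this proves \eqref{eq:main}. For \eqref{eq:rate}, substitute $\eta=\kappa/(L\sqrt T)$ and use $R\le3\rho^2$ and $\kappa\le(1-\sigma)/2\le1$.\qed

\section{Proof of Theorem \ref{thm:const}}\label{app:const}
Equip $\R^{N\times d}$ with the inner product $\langle X,Y\rangle:=\frac1N\operatorname{tr}(X^\top Y)$ and its norm $|X|$. For $W$ with rows $w_\ell$, let $G(W):=\frac1N\sum_\ell\hat F_\ell(w_\ell)$. In this geometry $G$ is nonnegative, convex and $L$-smooth, and $\nabla G(W)$ has rows $\nabla\hat F_\ell(w_\ell)$. Thus DGD reads $W^{(t+1)}=AW^{(t)}-\eta\nabla G(W^{(t)})$. Write $G_t:=G(W^{(t)})$ and $e_t:=|W^{(t)}-JW^{(t)}|^2$. With $\theta=(1-\sigma)/3$, the step-size condition is $2L\eta\le\theta$.

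\emph{Training loss.} Let $X^{(t)}:=W^{(t)}-\one u^\top$, with $u$ as in Assumption \ref{ass:real}. By \eqref{eq:split},
\[
X^{(t+1)}=\theta\Big(X^{(t)}-\frac\eta\theta\nabla G(W^{(t)})\Big)+\theta JX^{(t)}+(1-2\theta)BX^{(t)} .
\]
We have $|JX^{(t)}|^2=|X^{(t)}|^2-e_t$. Convexity of the squared norm, convexity of $G$ and (a) give
\[
|X^{(t+1)}|^2-|X^{(t)}|^2\le-\theta e_t-2\eta(G_t-\eps)+\frac{2L\eta^2}\theta G_t\le-\theta e_t-\eta G_t+2\eta\eps .
\]
Therefore
\begin{equation}\label{eq:train}
\sum_{t\le T}(\eta G_t+\theta e_t)\le R .
\end{equation}
As in \cite{YLY16}, DGD is GD with step-size $\eta$ on $H(W):=G(W)+\frac1{2\eta}\langle W,(I-A)W\rangle$. This function is smooth with constant $L+(1+\sigma)/\eta\le2/\eta$, so $H(W^{(t)})$ is non-increasing. The matrix $I-A$ vanishes on $\one$ and has eigenvalues in $[3\theta,2]$ on $\one^\perp$. Hence $\frac{3\theta}{2\eta}e_t\le H(W^{(t)})-G_t\le e_t/\eta$. By (b) and \eqref{eq:train},
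\begin{equation}\label{eq:last}
\hat F(\bar w^{(T)})=G(JW^{(T)})\le2G_T+Le_T\le2H(W^{(T)})\le\frac2T\sum_{t\le T}\Big(G_t+\frac{e_t}\eta\Big)\le\frac{2R}{\theta\eta T}.
\end{equation}

\emph{Stability.} Fix $i$, and let $\ell(i)$ be the agent that holds $x_i$. Define $G_{\neg i}$ and $W_{\neg i}^{(t)}$ by replacing $f_i$ with $0$. Put $D^{(t)}:=W^{(t)}-W_{\neg i}^{(t)}$ and $g_{it}:=\nabla f_i(w_{\ell(i)}^{(t)})$. Let $Q$ have row $\ell(i)$ equal to $\frac Nng_{it}$ and all other rows zero. Then $|JQ|=\|g_{it}\|/n$ and $|Q|^2=N\|g_{it}\|^2/n^2$. With $\Delta:=\nabla G_{\neg i}(W^{(t)})-\nabla G_{\neg i}(W_{\neg i}^{(t)})$ and $P:=Q-JQ$,
\[
D^{(t+1)}=\big(AD^{(t)}-\eta\Delta-\eta P\big)-\eta JQ .
\]
The proof of \eqref{eq:step} used only $\|D-\frac\eta\theta\Delta\|_F\le\|D\|_F$ and $JP=0$. Both hold here, the first by (c). Since $|P|\le|Q|$,
\[
|D^{(t+1)}|\le\Big(|D^{(t)}|^2+\frac{\eta^2N}{\theta n^2}\|g_{it}\|^2\Big)^{1/2}+\frac\eta n\|g_{it}\| .
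\]
For $a,b,p\ge0$ we have $\sqrt{(a+b)^2+p}\le a+\sqrt{b^2+p}$. Induction from $D^{(1)}=0$ thus gives
\[
\|\bar w^{(T)}-\bar w_{\neg i}^{(T)}\|\le|D^{(T)}|\le\frac\eta n\sum_{t<T}\|g_{it}\|+\frac\eta n\Big(\frac N\theta\sum_{t<T}\|g_{it}\|^2\Big)^{1/2}.
\]
The numbers $a_{it}:=f_i(w_{\ell(i)}^{(t)})$, $t\le T$, have total $n\sum_{t\le T}G_t\le nR/\eta$, so \eqref{eq:holder} applies to them. Use $\|g_{it}\|\le ca_{it}^\alpha$ in the first sum and $\|g_{it}\|^2\le2La_{it}$ in the second. This yields
\begin{equation}\label{eq:stab}
\frac1n\sum_{i=1}^n\|\bar w^{(T)}-\bar w_{\neg i}^{(T)}\|^2\le2\Gamma+\frac{4L\eta}\theta\cdot\frac{NR}{n^2}\le2\Gamma+\frac{2NR}{n^2}.
\end{equation}

\emph{Test loss.} Inequality \eqref{eq:loo} requires only that $z_i$ be independent of $x_i$. Apply it with $z=\bar w^{(T)}$ and $z_i=\bar w_{\neg i}^{(T)}$, and insert \eqref{eq:last} and \eqref{eq:stab}.\qed

\section{Auxiliary results}\label{app:aux}
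We check that the constant in \eqref{eq:source} must depend on $\kappa$, and on $L$ when $L$ is small. Both examples use the logistic loss with $\alpha=1$ and $\eps=1/T$. In both, the condition $\eps\le\rho^2/(\eta T)$ holds for large $T$.

\emph{Dependence on $\kappa$.} Let $d=1$, $x\equiv1$ and $n=NT$, with $L=c=1$ and $\rho=\log(1+T)$. The expression inside $O(\cdot)$ in \eqref{eq:source} tends to $0$ as $T\to\infty$. For each fixed $T$, however, the left-hand side tends to $F(0)=\log2$ as $\kappa\to0$.

\emph{Dependence on small $L$.} Fix $n$ and $\kappa$, and let $x$ be uniform on $2n$ orthogonal vectors of length $r=T^{-1/8}$. We may take $L=r^2$, $c=r$ and $\rho=\sqrt{2n}\,\log(1+T)/r$. The expression inside $O(\cdot)$ is then $\tilde O(T^{-1/4})$. All iterates lie in the span of the training samples, so they are orthogonal to at least $n$ of the $2n$ vectors. The left-hand side of \eqref{eq:source} is therefore at least $\frac12\log2$ for every $T$.

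\end{document}
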